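# An Exact Convex Reformulation of Multistage Joint Chance Constraints under Log-Concave Uncertainty, with a Conic Approximation Scheme for the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint chance constraint in a multistage program is not convex in the decision rules. It is usually replaced by a conservative surrogate or by an integer program. We show that a change of variables removes the nonconvexity. Suppose that the constraints are jointly convex in the decisions and the uncertainties, and that the uncertainties have a log-concave density, possibly with dependent stages. Then a program with one joint chance constraint is equivalent to a convex adjustable robust program on the unit cube. The equivalence includes nonnegative convex recourse costs counted on the protected scenarios.

For linear constraints with Gaussian right-hand sides and risk level $\epsilon\le 0.1$, we construct a second order cone program by sampling. With probability at least 0.99, all its solutions satisfy the chance constraint, and it admits every first stage decision that is feasible when the noise is enlarged by the factor $1+\eta$. For fixed $\eta$, its size is quasi-polynomial in $1/\epsilon$ and in the dimensions of the problem, including the number of stages.

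## 1 Introduction

Chance constraints were introduced by Charnes and Cooper [7]. In a single stage, their theory rests on a theorem of Prékopa [20]: jointly convex constraints and a log-concave density give a convex program. With several stages, the variables are decision rules, and the feasible set is no longer convex. Two reliable rules may fail on different scenarios, and their average may fail wherever either one does. Andrieu, Henrion and Römisch [1] and González Grandón, Henrion and Pérez-Aros [11] study such dynamic chance constraints.

Chen, Sim, Sun and Zhang [8] sought a treatment of multistage chance constraints that is convex and scales with the horizon. They combine linear and deflected linear decision rules with robust counterparts to obtain a second order cone program (SOCP). This approximation is safe, but some of its conservatism cannot be removed by more computation. For a single Gaussian inequality at risk 0.05, it requires 2.45 standard deviations where about 1.64 suffice. The surrogates of Nemirovski and Shapiro [19] also have a fixed loss. Other methods restrict the rules (Guigues and Henrion [12], Dokania and Nakka [9]) or solve an integer program on a scenario tree (Zhang, Küçükyavuz and Goel [22]).

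In this paper we ask how much must be lost to obtain a convex model. The benchmark throughout is the true chance constraint with unrestricted nonanticipative rules. For one joint chance constraint we prove the following.

1. For jointly convex constraints and a log-concave density, nothing need be lost. The problem is equivalent to a convex robust program in which the protected scenarios are chosen by a decision rule. Among continuous densities, we determine exactly when such a reformulation is always possible (Theorem 1).
2. Under the same convexity and log-concavity assumptions, a finite convex program on a tree gives the best attainable reliability to any relative accuracy (Theorem 2).
3. For linear constraints with Gaussian right-hand sides and risk at most 0.1, the tree can be avoided. A sampled SOCP of quasi-polynomial size loses only a factor $1+\eta$ in the noise level, and nothing in the risk level (Theorem 3). Its size involves no condition number, and no recourse assumption is needed.

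The model differs from that of [8], which allows separate chance constraints, expected costs over all outcomes and a random technology matrix. Section 3.2 shows that either of the first two features can destroy convexity. We do not treat the third.

The closest earlier result is due to Vinod and Oishi [21]. They combine Prékopa's theorem with dynamic programming to show that the optimal success probability in linear stochastic reachability is log-concave in the state. Convexity of the first stage feasible set is therefore essentially known. To our knowledge, the convex formulation in the rules themselves, its extension to recourse costs and the approximation guarantees are new.

We borrow several ideas. The change of variables is the triangular map used by Knothe [14] for the Brunn–Minkowski inequality. Backhoff et al. [2] interpolate between stochastic programs with this map, and Zhang et al. [23] optimize over affine images of a fixed uncertainty set. Our Gaussian argument uses Föllmer's drift, as presented by Lehec [17]. It also uses smoothing followed by Hermite truncation, a device familiar from learning theory [13]. Polynomial decision rules were studied by Bampou and Kuhn [3].

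Section 2 states the model. Section 3 gives the exact reformulation and its finite version. Section 4 develops the rules for Gaussian noise, and Section 5 assembles the SOCP. Section 6 concludes.

**Notations** We write $z_{[t]}=(z_1,\dots,z_t)$ and $a^+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$. For a random vector $q$, we put $\|q\|=(\mathrm E|q|^2)^{1/2}$. The standard normal distribution function is $\Phi$, and $\gamma$ is standard Gaussian measure.

## 2 A Multistage Model with a Joint Chance Constraint

The uncertainties $\tilde z=(\tilde z_1,\dots,\tilde z_N)$ have a Borel density $f:\Re^N\to[0,\infty)$ and are revealed in order. The decision $x$ is made first, and $y_t\in\Re^{n_t}$ is chosen after $\tilde z_t$ is seen. We allow $n_t=0$, so a stage may reveal several coordinates. A map is *nonanticipative* if it is Borel and its $t$th block depends only on the first $t$ coordinates of its argument.

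Given a closed convex set $\mathcal K$ and $p=1-\epsilon\in(0,1)$, the chance constraint is

$$\mathrm P\big((x,y(\tilde z),\tilde z)\in\mathcal K\big)\ge p. \tag{1}$$

Let $\mathcal X_\epsilon$ be the set of $x$ for which some nonanticipative $y$ satisfies (1). For a finite convex cost $C(x,y,z)\ge0$, define

$$\begin{aligned}Z(x)=\inf\ \ &\mathrm E\big[C(x,y(\tilde z),\tilde z)\mid \tilde z\in\mathcal S\big]\\ \text{s.t.}\ \ &(x,y(z),z)\in\mathcal K\quad\forall z\in\mathcal S,\\ &\mathrm P(\tilde z\in\mathcal S)=p,\quad \mathcal S\text{ Borel},\quad y\text{ nonanticipative}.\end{aligned} \tag{2}$$

The planner thus selects the protected scenarios $\mathcal S$ and pays the recourse cost on them. Two-stage models of this kind appear in Liu, Küçükyavuz and Luedtke [18].

Let $\pi(x)$ be the supremum of the probability in (1) over all nonanticipative $y$. Dynamic programming gives $\pi(x)=F_0(x)$, where

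$$F_N=f(z)\,1_{\mathcal K}(x,y,z),\qquad G_t=\sup_{y_t}F_t,\qquad F_{t-1}=\int G_t\,dz_t. \tag{3}$$

Here $F_t$ is a function of $(x,y_{[t]},z_{[t]})$. For the existence of nearly optimal universally measurable rules, see [4, Chapters 7–8]. Such rules agree almost surely with Borel ones.

**Example 1: Gaussian right-hand sides.** Consider $m$ inequalities

$$\mathrm P\big(Ux+Wy(\tilde z)\le b+\sigma B\tilde z\big)\ge1-\epsilon, \tag{4}$$

where $\tilde z$ is standard normal and $\sigma>0$. Write $\mathcal X_\epsilon(\sigma)$ and $\pi_\sigma(x)$ for the objects defined above. Any nondegenerate correlated Gaussian vector reduces to this form by its Cholesky factor. A budget on recourse cost can be one of the rows, with the budget a component of $x$.

**Example 2: Multiperiod transshipment.** We extend the distribution example of [8] to many periods. Retailers receive their mean demands on a fixed schedule and start with safety stocks $x_i$. They face Gaussian demand deviations and may ship to one another, with lead times. With probability at least $1-\epsilon$, no retailer may ever run short and total shipping cost must stay below a budget $x_0$. This is (4) with $b=0$.

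**Example 3: Averaging two rules.** Let $\tilde z$ be uniform on $(0,1)$, and require $\mathrm P(y(\tilde z)=\tilde z)\ge1/2$. One feasible rule equals $z$ on the left half and $z+1$ on the right half. Another does the reverse. Their average fails everywhere.

Now describe the two protected halves by $\zeta(u)=u/2$ and $\zeta(u)=(1+u)/2$, for $u\in(0,1)$, with decision $w(u)=\zeta(u)$. The average of these descriptions protects the middle half and is feasible. The next section turns this observation into a general method.

## 3 Exact Reformulation via Scenario Rules

### 3.1 Scenario rules

**Definition 1** *A scenario rule is a nonanticipative map $\zeta:(0,1)^N\to\Re^N$ such that each $\zeta_t$ is nondecreasing in $u_t$.*

The derivative $\partial_t\zeta_t$ with respect to $u_t$ exists almost everywhere. Put $\varphi=f^{-1/N}$, with values in $(0,\infty]$, and consider

$$\begin{aligned}Z_{RO}(x)=\inf\ \ &\int_{(0,1)^N}C(x,w(u),\zeta(u))\,du\\ \text{s.t.}\ \ &(x,w(u),\zeta(u))\in\mathcal K,\\ &\Big(\prod_{t=1}^N\partial_t\zeta_t(u)\Big)^{1/N}\ge p^{1/N}\varphi(\zeta(u)),\\ &w\text{ nonanticipative},\quad\zeta\text{ a scenario rule}.\end{aligned} \tag{5}$$

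The constraints must hold for almost every $u$ in the cube. The model has no probability constraint and no indicator variables.

**Theorem 1**

*(a) For every density $f$, Model (5) is feasible if and only if $x\in\mathcal X_\epsilon$. Moreover, $Z_{RO}(x)=Z(x)$.*

*(b) If $\varphi$ is convex, then (5) is jointly convex in $(x,w,\zeta)$. In particular, $\mathcal X_\epsilon$ and $Z$ are convex.*

*(c) If $f$ is continuous and $\varphi$ is not convex, then $\mathcal X_\epsilon$ is nonconvex for some polytope $\mathcal K$ and some $\epsilon$, even without recourse.*

Densities with convex $\varphi$ form the class introduced by Borell [6], and part (c) is his argument. The class contains all log-concave densities and the multivariate Student densities. Among continuous densities, therefore, the multistage reformulation is convex whenever all single stage feasible sets are.

**Proof :** (a) Let $(y,\mathcal S)$ be feasible in (2). Such a pair exists exactly when $x\in\mathcal X_\epsilon$, because the law of $\tilde z$ has no atoms. Factor the density $q=f1_{\mathcal S}/p$ into conditional densities $q_t(z_t\mid z_{[t-1]})$. Recursively, let $\zeta_t(u)$ be the $u_t$-quantile of $q_t(\cdot\mid\zeta_{[t-1]}(u))$. Then $\zeta$ is a scenario rule, and it carries the uniform law on the cube to $q$.

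Let $h$ be the quantile function of a distribution function $H$ with density $H'$. Then $H(h(u))=u$. For almost every $u$, the function $h$ is differentiable at $u$ and $H$ is differentiable at $h(u)$, so $H'(h(u))h'(u)=1$. Applying this to each coordinate gives

$$\prod_t\partial_t\zeta_t=\frac1{q(\zeta)}=\frac p{f(\zeta)}\quad\text{almost everywhere}.$$

Hence $\zeta$ and $w=y\circ\zeta$ are feasible in (5), with the same objective value.

Conversely, let $(w,\zeta)$ be feasible in (5). Every $\partial_t\zeta_t$ is positive almost everywhere. Thus $\zeta_t(u_{[t-1]},\cdot)$ is strictly increasing for almost every $u_{[t-1]}$. Define recursively

$$\iota_t(z)=\sup\{v\in\mathbb Q\cap(0,1):\ \zeta_t(\iota_{[t-1]}(z),v)\le z_t\},$$

using $1/2$ instead if this is not in $(0,1)$. The map $\iota$ is nonanticipative, and $\iota(\zeta(u))=u$ almost everywhere. Put $y=w\circ\iota$. The law $\nu$ of $\zeta(u)$ is then concentrated on

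$$\mathcal A=\{z:(x,y(z),z)\in\mathcal K\},$$

and the objective of (5) equals $\int C(x,y(z),z)\,d\nu$.

For nondecreasing $h$ and Borel $\chi\ge0$, we have $\int_0^1\chi(h)h'\,du\le\int\chi$. This holds for indicators of intervals, since the integral of $h'$ is at most the increase of $h$. It extends to Borel sets by outer regularity, and then to all $\chi$. Apply it to $u_N,\dots,u_1$ in turn. For every Borel set $\mathcal D$, we obtain

$$p\,\nu(\mathcal D)\le\int1_{\mathcal D}(\zeta)\,f(\zeta)\prod_t\partial_t\zeta_t\,du\le\mathrm P(\tilde z\in\mathcal D).$$

In particular, $\mathrm P(\tilde z\in\mathcal A)\ge p$.

Choose $\mathcal S\subseteq\mathcal A$ of probability $p$ by taking the scenarios of lowest cost, splitting ties if necessary. Among all measures of mass $p$ on $\mathcal A$ that are dominated by the law of $\tilde z$, the restriction of that law to $\mathcal S$ has the least cost. Since $p\nu$ is one such measure, $(y,\mathcal S)$ costs no more than $(w,\zeta)$.

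(b) Scenario rules form a convex cone, and differentiation is linear. The geometric mean is concave, while $\varphi$, $C$ and $\mathcal K$ are convex.

(c) Choose $z^\theta=(1-\theta)z^0+\theta z^1$ with

$$\bar\varphi:=(1-\theta)\varphi(z^0)+\theta\varphi(z^1)<\varphi(z^\theta).$$

Let $\mathcal A_i$ be the cube with center $z^i$ and side $r\varphi(z^i)$. Let $\mathcal K$ be the convex hull of $\{0\}\times\mathcal A_0$ and $\{1\}\times\mathcal A_1$ in $(x,z)$-space.

As $r\to0$, both cubes have probability $r^N(1+o(1))$. The section of $\mathcal K$ at $x=\theta$ has probability $r^N(f(z^\theta)\bar\varphi^N+o(1))$, and $f(z^\theta)\bar\varphi^N<1$. Take $r$ small and $p=\min_i\mathrm P(\tilde z\in\mathcal A_i)$. Then $0$ and $1$ are feasible, but $\theta$ is not. ∎

### 3.2 Limits of exact convexity

The cost in (2) cannot be replaced by the expected cost over all outcomes. Let $\tilde z$ be standard normal and $\epsilon\le1/2$. Minimize $\mathrm E\,y(\tilde z)$ subject to

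$$y(z)\ge|z|\quad\forall z,\qquad \mathrm P\big(y(\tilde z)\ge|\tilde z-x|+\epsilon\big)\ge1-\epsilon.$$

At $x=0$, the optimal cost exceeds $\mathrm E|\tilde z|$ by $\epsilon(1-\epsilon)$. At $x=\epsilon$, protection is free when $z\ge\epsilon$ and costs at most $2\epsilon$ otherwise. The excess is then at most $2\epsilon(\Phi(\epsilon)-\epsilon)\le\epsilon(1-1.2\epsilon)$. The same holds at $x=-\epsilon$, so the value is not convex in $x$.

Nor can one impose several separate chance constraints. Require each of the events $y\le0$, $y\ge1$ and $y=x$ to have probability at least $1/2$. This is possible for $x=0$ and $x=1$, but not for $x=1/2$.

### 3.3 A finite convex program

The finite analogue of a scenario rule is a tree whose nodes can move. For $k\ge3$, put

$$\omega_i=\frac1k\min\Big\{\frac i{i+1},\frac{k-i-1}{k-i}\Big\}\quad(1\le i\le k-2),\qquad\omega=\sum_i\omega_i.$$

Since $k\omega_i\ge1-\frac1{i+1}-\frac1{k-i}$, we have $\omega\ge1-2(1+\ln k)/k$.

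Take a tree of depth $N$ in which each inner node $j$ has children $(j,1),\dots,(j,k-1)$. Every node carries a real variable $\ell_j$. A node at depth $t\ge1$ also carries $\zeta_j\in\Re$ and $w_j\in\Re^{n_t}$. For a leaf $j$, let $\zeta^j$ and $w^j$ collect these variables along its path. Consider

$$\begin{aligned}\ln\pi^k(x)=\sup\ \ &\ell_{\rm root}\\ \text{s.t.}\ \ &\ln(\zeta_{j,i+1}-\zeta_{j,i})+\min\{\ell_{j,i},\ell_{j,i+1}\}\ge\ell_j+\ln(\omega_i/\omega)&&j\text{ inner},\ i\le k-2,\\ &(x,w^j,\zeta^j)\in\mathcal K,\qquad\ell_j\le\ln f(\zeta^j)&&j\text{ a leaf}.\end{aligned} \tag{6}$$

**Theorem 2** *If $f$ is log-concave, the constraints of (6) are jointly convex in $x$ and the node variables, and*

$$\Big(1-\frac{2N(1+\ln k)}k\Big)\pi(x)\le\pi^k(x)\le\pi(x).$$

**Proof :** Convexity is immediate. All functions in (3) are log-concave, since this property is preserved by partial maximization and by integration [20].

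Take a feasible solution. We claim that $F_t\ge e^{\ell_j}$ at every node $j$ of depth $t$. This holds at the leaves. If it holds at the children of $j$, then $G_{t+1}$ is at least $\exp\min\{\ell_{j,i},\ell_{j,i+1}\}$ between $\zeta_{j,i}$ and $\zeta_{j,i+1}$. Integrating and summing over $i$ proves the claim at $j$. Hence $\pi^k\le\pi$.

For the lower bound, suppose $\pi(x)>0$ and fix $\kappa\in(0,1)$. We build the tree from the root. At a node with $F_t>0$, the function $q=G_{t+1}/F_t$ is a log-concave density in $z_{t+1}$. Let $h$ be its quantile function. Put $\zeta_{j,i}=h(i/k)$, and choose $w_{j,i}$ so that $F_{t+1}\ge\kappa G_{t+1}>0$ there.

The function $I=q\circ h$ is positive and concave on $(0,1)$ [5]. Consequently,

$$\min\{I(i/k),I((i+1)/k)\}\ge k\omega_iI(u)\qquad\text{for }u\in[i/k,(i+1)/k].$$

Since $h'=1/I$, this minimum multiplied by $\zeta_{j,i+1}-\zeta_{j,i}$ is at least $\omega_i$. The choice $e^{\ell_j}=(\kappa\omega)^{N-t}F_t$ is therefore feasible. Letting $\kappa\to1$ gives $\pi^k\ge\omega^N\pi\ge(1-N(1-\omega))\pi$. ∎

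## 4 Deflecting Gaussian Uncertainty

The tree in (6) grows exponentially with $N$. We now avoid this growth for Model (4). The rules of [8] restore feasibility by deflecting the decisions. Our rules deflect the noise, within a mean square budget.

Fix $0<\eta\le1$ and $0<\epsilon\le0.1$, and set

$$\theta=\frac\eta{14},\qquad\rho=1-\theta,\qquad\Omega=\sqrt{-2\ln(1-\rho\epsilon)},\qquad\alpha=\Big(\frac{\theta\epsilon}2\Big)^2,\qquad\delta=\frac{\theta\alpha}{4m},$$

$$R=\big\lceil(12/\delta)^4(mN)^2\big\rceil,\qquad d=\big\lceil\theta^{-1}\ln(2R/\delta)\big\rceil,\qquad\Gamma=\frac{2R}\theta,\qquad M=NR.$$

Let $g$ be standard normal in $\Re^M$, divided into $N$ consecutive blocks of length $R$. Let $(Lg)_t$ be the sum of block $t$ divided by $\sqrt R$. Then $LL'=I$.

**Definition 2** *A deflected pair $(v,w)$ consists of polynomials in $g$ of degree at most $d$. The scalar $v_j$ depends only on $g_{[j-1]}$, for $j\le M$. The vector $w_t$ has $n_t$ components and depends only on $g_{[tR]}$. The slack of the pair at $x$ is*

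$$s(g)=b-Ux+BL\big(g+v(g)\big)-Ww(g). \tag{7}$$

### 4.1 From a deflected pair to a reliable rule

**Proposition 1** *If $\|v\|\le\Omega$ and $\mathrm P(s(g)\ge0)\ge1-\alpha$, then $x\in\mathcal X_\epsilon(1)$.*

**Proof :** When $\tilde z_t$ is observed, draw $R$ independent standard normals, subtract their average, and add $\tilde z_t/\sqrt R$ to each. These blocks form a standard normal vector $\hat g$ with $L\hat g=\tilde z$. Solve $\hat g=g+v(g)$ by forward substitution and choose $y_t=w_t(g)$. This randomized rule is nonanticipative. It succeeds when $\hat g$ lies in

$$\mathcal A=\{g+v(g):s(g)\ge0\}.$$

The map $g\mapsto g+v(g)$ is a bijection with Jacobian one. Hence, for $\chi\ge0$,

$$\int\chi\,d\gamma=\int\chi(g+v)\,e^{-g'v-|v|^2/2}\,d\gamma(g).$$

Also $\int g'v\,d\gamma=0$, because $v_j$ does not depend on $g_j$. Take $\chi=1$ on $\mathcal A$ and $\chi=e^{-1/\sqrt\alpha}$ elsewhere. Jensen's inequality gives

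$$\gamma(\mathcal A)+e^{-1/\sqrt\alpha}\ge e^{-\sqrt\alpha-\Omega^2/2}.$$

Therefore $\gamma(\mathcal A)\ge1-\rho\epsilon-2\sqrt\alpha=1-\epsilon$. The auxiliary draws are independent of $\tilde z$, so some fixed value of them gives a deterministic rule that is at least as reliable. ∎

### 4.2 Reliability gained from smaller noise

The next result is a multistage form of the dilation inequality of Landau and Shepp [15]. Its proof uses three classical facts.

- Ehrhard's inequality [10]: $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets.
- Gaussian isoperimetry [16]: enlarging a set by Euclidean distance $r$ raises $\Phi^{-1}\circ\gamma$ by at least $r$.
- The Neyman–Pearson lemma: translating a set by a vector of length $r$ lowers $\Phi^{-1}\circ\gamma$ by at most $r$.

**Proposition 2** *For $\kappa\ge1$, we have $\pi_{\sigma/\kappa}(x)\ge\Phi\big(\kappa\,\Phi^{-1}(\pi_\sigma(x))\big)$.*

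**Proof :** Let $\mathcal A\subseteq\Re^2$ be convex, with $\gamma(\mathcal A)=\Phi(a)$. We first recall why

$$\gamma(\kappa\mathcal A)\ge\Phi(\kappa a). \tag{8}$$

We may assume that $\mathcal A$ is closed and $a$ is finite. Every half-plane containing $\mathcal A$ has measure at least $\Phi(a)$. Thus $\mathcal A$ contains the centered disc of radius $a$ if $a>0$, and a point of norm at most $|a|$ if $a\le0$. Since $\kappa\mathcal A=\mathcal A+(\kappa-1)\mathcal A$, the enlargement and translation bounds give (8) in the respective cases.

Fix $x$, and let $\mathcal K$ be the constraint set of (4). Dividing out the densities in (3) gives

$$V_N=1_{\mathcal K},\qquad V_{t-1}=\mathrm E_{z_t}\sup_{y_t}V_t,\qquad V_0=\pi_\sigma(x).$$

Let $V_t^\kappa$ be defined by the same recursion with $z_t$ of variance $\kappa^{-2}$. We prove two claims by backward induction: the set $\{(y_{[t]},z_{[t]},r):\Phi(r)<V_t\}$ is convex, and $V_t^\kappa\ge\Phi(\kappa\Phi^{-1}(V_t))$.

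Both claims hold for $t=N$. Suppose they hold for $t$. Project out $y_t$, and take the section at a history $h=(y_{[t-1]},z_{[t-1]})$:

$$\mathcal A(h)=\{(z_t,r):\Phi(r)<\sup_{y_t}V_t\}.$$

These are sections of one convex set, and $V_{t-1}(h)=\gamma(\mathcal A(h))$. Ehrhard's inequality gives the first claim for $t-1$. The induction hypothesis gives $V^\kappa_{t-1}(h)\ge\gamma(\kappa\mathcal A(h))$, so (8) gives the second. ∎

### 4.3 From an arbitrary rule to a deflected pair

We use Föllmer's theorem in the following form (see [17]). Let $\mathrm Q$ be a probability measure with finite relative entropy $H$ with respect to Wiener measure, and let $X$ be the coordinate process. Then there is an adapted drift $\psi$ such that

$$\beta(t)=X(t)-\int_0^t\psi$$

is a Brownian motion under $\mathrm Q$ in the filtration $(\mathcal F_t)$ of $X$, and $\mathrm E_{\mathrm Q}\int\psi^2=2H$.

**Proposition 3** *If $x\in\mathcal X_\epsilon(1+\eta)$, there are a deflected pair and numbers $a_1,\dots,a_m\ge0$ such that*

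$$\|v\|\le\Omega,\qquad\|a_i-s_i\|\le\Gamma a_i,\qquad\mathrm E(a_i-s_i)^+\le\frac\alpha{4m}a_i\quad\forall i.$$

**Proof :** *Step 1: Conditioning on success.* Put $\lambda=\rho^{-2}$ and $\kappa=(1+\eta)/\lambda$. Since $\rho^7\ge1-\eta/2\ge1/(1+\eta)$, we have $\kappa\ge\rho^{-5}$.

Let $a=\Phi^{-1}(1-\epsilon)$, so that $a>1$. The normal hazard rate at a point $t$ is at least $t$. Proposition 2 therefore gives

$$1-\pi_\lambda(x)\le\epsilon e^{-(\kappa-1)a^2}<\epsilon/\kappa\le\rho^5\epsilon.$$

Hence some rule $y^*$ succeeds at noise level $\lambda$ with probability greater than $1-\rho^5\epsilon$. By truncating each $y_t^*$ at a sufficiently high level, we may take $y^*$ bounded.

On Wiener space over $[0,N]$, put $\xi_t=X(t)-X(t-1)$. Let $\mathrm Q$ be Wiener measure conditioned on the success of $y^*$ at $\xi$. In the rest of this proof, expectations are taken under $\mathrm Q$. We have

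$$s^*=b-Ux+\lambda B\xi-Wy^*(\xi)\ge0\quad\text{almost surely},$$

and $s^*$ is square integrable. The entropy of $\mathrm Q$ satisfies $H\le-\ln(1-\rho^5\epsilon)$. Using $\epsilon\le0.1$ and the convexity of $t\mapsto-\ln(1-t)$, we get

$$\sqrt{2H}\le0.46,\qquad\lambda\sqrt{2H}\le\Omega. \tag{9}$$

With $\beta$ and $\psi$ from Föllmer's theorem, define

$$g_j=\sqrt R\,\Big(\beta\big(\tfrac jR\big)-\beta\big(\tfrac{j-1}R\big)\Big),\qquad\Psi_j=\sqrt R\int_{(j-1)/R}^{j/R}\psi,\qquad z=Lg.$$

Then $g$ is standard normal, $\xi=z+L\Psi$, and $\|\Psi\|\le\sqrt{2H}$ by the Cauchy–Schwarz inequality.

Delay the drift by one step within each block. That is, put $D_j=0$ at the first index of a block and $D_j=\Psi_{j-1}$ at the other indices. Then $D_j$ is $\mathcal F_{(j-1)/R}$-measurable, $\|D\|\le\sqrt{2H}$, and

$$\xi_t=z_t+(LD)_t+\Psi_{tR}/\sqrt R. \tag{10}$$

*Step 2: Bounding each slack by a multiple of its mean.* Let $\mu_i=\mathrm Es_i^*$. The martingales $\mathrm E[s_i^*\mid\mathcal F_t]$ are continuous. Indeed, each is a ratio of continuous Wiener martingales, and the denominator is positive $\mathrm Q$-almost surely.

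Let $\tau$ be the first time that $\mathrm E[s_i^*\mid\mathcal F_t]$ reaches $R\mu_i$ for some $i$ with $\mu_i>0$. Put $\tau=N$ if this never happens. Doob's inequality gives $\mathrm Q(\tau<N)\le m/R$. Define

$$Jq=\mathrm E\big[\,\mathrm E[q\mid\mathcal F_\tau]\,\big|\,g\big].$$

The linear operator $J$ preserves order and means, and it does not increase $\|\cdot\|$.

It also preserves the information structure. If $q$ is $\mathcal F_{j/R}$-measurable, then so is $\mathrm E[q\mid\mathcal F_\tau]$, by optional sampling. Later increments of $\beta$ are independent of $\mathcal F_{j/R}$, so $Jq$ depends only on $g_{[j]}$.

By the choice of $\tau$,

$$0\le Js_i^*\le R\mu_i. \tag{11}$$

Moreover, $\|z-Jz\|^2\le\|z-\mathrm E[z\mid\mathcal F_\tau]\|^2=\mathrm E(N-\tau)\le mN/R$. Applying $J$ to (10) now gives

$$J\xi=z+LJD+r,\qquad\|r\|\le2\sqrt{mN/R}\le\tfrac1{72}, \tag{12}$$

where $r_t$ depends only on $g_{[tR]}$.

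*Step 3: Absorbing the remainder.* The remainder $r$ is small, but $(Br)_i$ need not be small compared with $\mu_i$. We absorb it with a linear rule extracted from $y^*$. Define the matrices

$$A=\mathrm E[(J\xi)z'],\qquad Y_1=\mathrm E[(Jy^*)z'],\qquad S_1=\mathrm E[(Js^*)z']=\lambda BA-WY_1.$$

The matrix $A$ is lower triangular, and block row $t$ of $Y_1$ vanishes after column $t$. By Bessel's inequality, (9) and (12), the Frobenius norm of $A-I$ is less than $1/2$. Thus $A^{-1}$ is lower triangular with operator norm at most 2. Put

$$Y=Y_1A^{-1},\qquad S=S_1A^{-1}=\lambda B-WY.$$

The linear map $Y$ is nonanticipative.

If $\mu_i>0$, then $Js_i^*/\mu_i$ is a probability density bounded by $R$. Let $c$ be the mean of $z$ under this density, so that row $i$ of $S_1$ is $\mu_ic'$. Jensen's inequality gives

$$e^{|c|^2}\le\mathrm E\big[(Js_i^*/\mu_i)\,e^{c'z}\big]\le Re^{|c|^2/2}.$$

Therefore row $i$ of $S$ satisfies

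$$|S_i|\le2\mu_i\sqrt{2\ln R}. \tag{13}$$

This also holds when $\mu_i=0$, since then $s_i^*=0$. Finally, (12) and the formula for $S$ give the exact identity

$$Js^*-Sr=b-Ux+\lambda BL(g+JD)-W(Jy^*-Yr). \tag{14}$$

*Step 4: Smoothing and truncation.* Let $T_\rho q(g)$ be the average of $q(\rho g+\sqrt{1-\rho^2}\,\bar g)$ over an independent standard normal $\bar g$. This operator multiplies Hermite terms of degree $l$ by $\rho^l$. Put

$$\Lambda q=\rho T_\rho q+\theta\,\mathrm Eq,$$

and let $\Lambda_dq$ be $\Lambda q$ with the Hermite terms of degree above $d$ removed.

The operator $\Lambda_d$ fixes constants and sends $g$ to $\rho^2g=g/\lambda$. It does not increase $\|\cdot\|$, and it introduces no dependence on new coordinates. Hence

$$v=\lambda\Lambda_dJD,\qquad w=\Lambda_d(Jy^*-Yr)$$

is a deflected pair. By (9), $\|v\|\le\Omega$. Applying $\Lambda_d$ to (14) shows that its slack is $s=\Lambda_d(Js^*-Sr)$.

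Using (11)–(13) and $\ln R\le\sqrt R$, we obtain

$$\|s_i-\Lambda Js_i^*\|\le\rho^dR\mu_i+|S_i|\,\|r\|\le\Big(\frac\delta2+6\sqrt{mN}\,R^{-1/4}\Big)\mu_i\le\delta\mu_i.$$

On the other hand, (11) gives $\theta\mu_i\le\Lambda Js_i^*\le R\mu_i$. Take $a_i=\theta\mu_i$. Then

$$\|a_i-s_i\|\le(R+\delta)\mu_i\le\Gamma a_i,\qquad \mathrm E(a_i-s_i)^+\le\delta\mu_i=\frac{\alpha}{4m}a_i.\qquad∎$$

## 5 The Second-Order Cone Programming Model

It remains to replace the expected positive parts by finite sums. Let $\Delta=\binom{M+d}d$, the dimension of the space of polynomials of degree at most $d$. Draw independent standard normal points $g^1,\dots,g^K$ in $\Re^M$, where

$$K=\big\lceil\Delta\,(1600\,m\Gamma/\alpha)^2\big\rceil.$$

Let $\widehat{\mathcal X}$ be the set of $x$ for which the following system has a solution:

$$\begin{aligned}&(v,w)\text{ is a deflected pair with slack (7)},\\ &\|v\|\le\Omega,\\ &\|a_i-s_i\|\le\Gamma a_i&&i=1,\dots,m,\\ &\frac1K\sum_{l=1}^K\big(a_i-s_i(g^l)\big)^+\le\frac\alpha{2m}a_i&&i=1,\dots,m.\end{aligned} \tag{15}$$

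The variables are $x$, the numbers $a_i$, and the coefficients of $v$ and $w$ in the orthonormal Hermite basis. The slack is affine in these variables. Each norm is the Euclidean norm of a coefficient vector, and the positive parts have linear descriptions. Thus (15) is a second order cone system.

**Theorem 3** *Consider Model (4) with $n\ge1$ decision variables, $m$ inequalities and $N$ Gaussian uncertainties. Let $0<\epsilon\le0.1$ and $0<\eta\le1$. With probability at least $0.99$ over the sample,*

$$\mathcal X_\epsilon(1+\eta)\subseteq\widehat{\mathcal X}\subseteq\mathcal X_\epsilon(1)$$

*holds simultaneously for all data $U,W,B,b$ of these dimensions. The number of variables and constraints in (15) is at most*

$$n\cdot\exp\Big(O\Big(\frac1\eta\ln^2\frac{mN}{\eta\epsilon}\Big)\Big).$$

**Proof :** Apply symmetrization and the contraction principle [16, Lemma 6.3 and Theorem 4.12] to the function $t\mapsto t^+$. With independent random signs $e_l$ and suprema over polynomials $q$ of degree at most $d$ with $\|q\|\le1$, we get

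$$\mathrm E\sup_q\Big|\frac1K\sum_lq(g^l)^+-\mathrm Eq^+\Big|\le4\,\mathrm E\sup_q\Big|\frac1K\sum_le_lq(g^l)\Big|\le4\sqrt{\frac\Delta K}.$$

The last step expands $q$ in the orthonormal basis. By Markov's inequality and homogeneity, with probability at least $0.99$,

$$\Big|\frac1K\sum_lq(g^l)^+-\mathrm Eq^+\Big|\le\frac{\alpha}{4m\Gamma}\|q\|\quad\text{for all }q\text{ of degree at most }d. \tag{16}$$

This event does not involve the data. Assume that it occurs.

If $x\in\mathcal X_\epsilon(1+\eta)$, take the pair and the numbers $a_i$ from Proposition 3. Applying (16) to $q=a_i-s_i$ shows that they satisfy (15).

Conversely, any solution of (15) has $a_i\ge0$ and, by (16), $\mathrm E(a_i-s_i)^+\le\alpha a_i/m$. If $a_i>0$, Markov's inequality gives $\mathrm P(s_i<0)\le\alpha/m$. If $a_i=0$, the norm constraint forces $s_i=0$. Hence $\mathrm P(s\ge0)\ge1-\alpha$, and Proposition 1 gives $x\in\mathcal X_\epsilon(1)$.

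Finally, $\ln M=O(\ln(mN/\eta\epsilon))$, $d=O(\eta^{-1}\ln M)$ and $\Delta\le(M+1)^d$. These estimates give the size bound. ∎

For any first stage objective, the value of the SOCP therefore lies between the true optimal values at noise levels $1$ and $1+\eta$. The proof of Proposition 1 turns each solution into an explicit randomized rule. For homogeneous problems, we also obtain an ordinary approximation ratio.

**Corollary 1** *In Theorem 3, suppose $b=0$ and $c\ge0$. Let $Z^*$ and $\widehat Z$ be the infima of $c'x$ over the nonnegative points of $\mathcal X_\epsilon(1)$ and $\widehat{\mathcal X}$, respectively. With probability at least $0.99$,*

$$Z^*\le\widehat Z\le(1+\eta)Z^*.$$

**Proof :** Scaling $x$ and $y$ together gives $\mathcal X_\epsilon(1+\eta)=(1+\eta)\mathcal X_\epsilon(1)$. ∎

In particular, the safety stock problem of Example 2 is approximated within $1+\eta$ for any network, lead times and horizon.

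### 5.1 Hard constraints

Models with semi-complete recourse [8] contain balance equations and sign constraints that must hold in every outcome. We can include these in (4), writing each equation as two inequalities.

On the event (16), the slack of an equation in any solution of (15) is a polynomial that vanishes with positive probability. It therefore vanishes identically, and the resulting rule satisfies the equations in every outcome. The deflection of [8, Section 5.1] then restores the sign constraints without changing the rule on successful outcomes. Theorem 3 thus also holds with hard constraints of this kind.

## 6 Conclusions

With jointly convex constraints and log-concave uncertainty, one multistage joint chance constraint becomes convex when the protected scenarios and the decisions are parametrized together. For Gaussian right-hand sides and risk at most 0.1, a single SOCP of quasi-polynomial size approximates it within any fixed factor above one in the noise level.

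The constants in that construction are large, and we make no claim about its practical performance. It remains open whether a comparable size bound holds for all log-concave densities.

## References

[1] Andrieu, L., Henrion, R., Römisch, W. (2010): A model for dynamic chance constraints in hydro power reservoir management, *European J. Oper. Res.*, 207.

[2] Backhoff, J., Beiglböck, M., Lin, Y., Zalashko, A. (2017): Causal transport in discrete time and applications, *SIAM J. Optim.*, 27.

[3] Bampou, D., Kuhn, D. (2011): Scenario-free stochastic programming with polynomial decision rules, *IEEE Conference on Decision and Control*.

[4] Bertsekas, D. P., Shreve, S. E. (1978): *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press.

[5] Bobkov, S. (1996): Extremal properties of half-spaces for log-concave distributions, *Ann. Probab.*, 24.

[6] Borell, C. (1975): Convex set functions in $d$-space, *Period. Math. Hungar.*, 6.

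[7] Charnes, A., Cooper, W. W. (1959): Chance-constrained programming, *Management Science*, 6.

[8] Chen, X., Sim, M., Sun, P., Zhang, J. (2006): A tractable approximation of stochastic programming via robust optimization, *Working Paper*.

[9] Dokania, T., Nakka, Y. K. (2026): Exact and approximate convex reformulation of linear stochastic optimal control with chance constraints, arXiv:2603.19454.

[10] Ehrhard, A. (1983): Symétrisation dans l'espace de Gauss, *Math. Scand.*, 53.

[11] González Grandón, T., Henrion, R., Pérez-Aros, P. (2022): Dynamic probabilistic constraints under continuous random distributions, *Math. Progr.*, 196.

[12] Guigues, V., Henrion, R. (2017): Joint dynamic probabilistic constraints with projected linear decision rules, *Optim. Methods Softw.*, 32.

[13] Klivans, A., O'Donnell, R., Servedio, R. (2008): Learning geometric concepts via Gaussian surface area, *FOCS*.

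[14] Knothe, H. (1957): Contributions to the theory of convex bodies, *Michigan Math. J.*, 4.

[15] Landau, H. J., Shepp, L. A. (1970): On the supremum of a Gaussian process, *Sankhyā A*, 32.

[16] Ledoux, M., Talagrand, M. (1991): *Probability in Banach Spaces*, Springer.

[17] Lehec, J. (2013): Representation formula for the entropy and functional inequalities, *Ann. Inst. H. Poincaré Probab. Statist.*, 49.

[18] Liu, X., Küçükyavuz, S., Luedtke, J. (2016): Decomposition algorithms for two-stage chance-constrained programs, *Math. Progr.*, 157.

[19] Nemirovski, A., Shapiro, A. (2006): Convex approximations of chance constrained programs, *SIAM J. Optim.*, 17.

[20] Prékopa, A. (1973): On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)*, 34.

[21] Vinod, A. P., Oishi, M. M. K. (2021): Stochastic reachability of a target tube: theory and computation, *Automatica*, 125.

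[22] Zhang, M., Küçükyavuz, S., Goel, S. (2014): A branch-and-cut method for dynamic decision making under joint chance constraints, *Management Science*, 60.

[23] Zhang, X., Kamgarpour, M., Georghiou, A., Goulart, P., Lygeros, J. (2017): Robust optimal control with adjustable uncertainty sets, *Automatica*, 75.
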